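# Guaranteeing Undegraded Reasoning Quality at Optimal Cost via Reserve-Based Speculative Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative search accelerates tree-search reasoning by letting a small model draft thoughts and calling a large model to replace poor drafts. However, the quality guarantee of Wang et al. (2025) needs Gaussian scores with geometrically decreasing means, and its probability bound tends to zero with the reasoning depth. We first replace the step-wise failure terms in that bound by exponentially small ones and determine the exact worst case, which shows that the decay is inherent in their threshold. We then propose a reserve-based generator that satisfies the same undegraded quality condition **with probability one at every depth**. It needs only a variance bound, which is automatic for scores in $[0,1]$. At expansion width $N$ it makes at most $N$ large-model calls. Its expected number of calls exceeds the optimum $m^*$ of an oracle that knows the score distribution by $O(\min\{(\kappa N)^{2/3},\kappa N/\sqrt{m^*}\})$, where $\kappa$ compares the variance bound with the actual spread of the scores. A matching lower bound shows that this excess is minimax optimal up to a constant factor.

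## 1 Introduction

Tree-search reasoning methods (Yao et al., 2023) expand each node into $N$ candidate steps, called thoughts, and score them with an evaluator. Sampling these thoughts from a large language model is expensive. SpecSearch (Wang et al., 2025) therefore drafts them with a small model and regenerates only those scoring below a threshold, which is a moving average of earlier scores.

The main theorem of Wang et al. bounds the probability that this procedure matches the expected score of the large model at each of $K$ steps. However, it assumes that scores are Gaussian and that the large model deteriorates by a fixed factor at every step. Its step-wise failure terms decrease only as $1/N$, and the bound vanishes as $K$ grows. It also says nothing about the number of large-model calls.

In this paper, we remove these restrictions by changing how rejection is decided. Keeping the best $N$ of all sampled thoughts creates a surplus over the large model. Part of this surplus, the *reserve*, is observable early and cannot be lost later. Once the reserve covers the expected cost of misestimating the large model's quality, the generator can stop early with no loss in expectation.

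Our contributions are as follows. (1) **A Sharp Analysis of the Existing Threshold** For the original generator, we improve every step-wise factor of the known bound and find the exact worst case (Theorem 4.1). (2) **Quality Preservation with Probability One** For the reserve-based generator, we remove normality, descending quality, all assumptions on the small model, and the failure probability (Theorem 4.3). (3) **Optimal Cost** We prove matching upper and lower bounds on the excess number of calls over an oracle (Theorems 4.5 and 4.6). For large $N$, the generator also uses fewer calls than the ideal threshold of Wang et al. (Corollary 4.7).

## 2 Related Work

**Reward-Guided Speculation** Speculative decoding (Leviathan et al., 2023) preserves the large model's distribution, but needs that model to verify every token. Reward-guided speculative decoding (Liao et al., 2025) accepts whole steps by their reward and guarantees the expected reward of the *small* model. Guided speculative inference (Geuter et al., 2025) and SPECS (Cemri et al., 2025) use large-model likelihoods to approximate a reward-tilted policy, with errors that vanish as the number of samples grows. PAC reasoning (Zeng et al., 2025) and its anytime version (Yu et al., 2026) control the loss against a large model up to a tolerance and a failure probability. Our guarantee is relative to the large model, holds at each prefix with no tolerance, and uses only sampled scores. The closest earlier result is that of Wang et al. (2025).

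**Sequential Decisions with a Baseline** Accumulating a budget before taking a risk is the central idea of conservative bandits (Wu et al., 2016), and our reserve adapts it. Letting a pilot sample determine further sampling goes back to Stein (1945). Our cost analysis uses the variational formula for a sum of largest entries (Ogryczak and Tamir, 2003) and a deterministic relaxation of the kind used in revenue management (Gallego and van Ryzin, 1994). The lower bound uses Le Cam's two-point method (see Tsybakov, 2009).

## 3 Background

**Node Expansion** Fix a node and condition on the scores $y=(y_1,\dots,y_N)$ of its drafts. Calls to the large model at this node return independent scores $X_1,X_2,\dots$ from an unknown law $P$ with mean $\mu$. A *generator* observes these scores, possibly randomizes, and stops after $\tau$ calls. It returns $N$ of the $N+\tau$ samples, using none twice. Let $\overline V$ be the average returned score. The *undegraded quality condition* is

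$$\mathbb E\,\overline V\ge\mu. \tag{1}$$

Wang et al. (2025, Definition 4.2) require (1) on average over the drafts. We prove it for each $y$.

**The Guarantee of SpecSearch** In the model of Wang et al., scores at step $k$ are independent Gaussians. The large model has mean $\mu_k$ and standard deviation $\sigma_k\le\sigma_c$, and the small model has mean in $(0,\mu_k]$. They assume $\mu_{k+1}\le\gamma\mu_k$ with $\gamma<1$.

At step $k\ge1$, the $M$ drafts below a threshold $\beta_k$ are rejected, and $M+1$ large-model thoughts are drawn. For a weight $\theta\in[\gamma,1)$, the threshold is updated by

$$\beta_{k+1}=\theta\beta_k+(1-\theta)\Theta_k .$$

Their analysis uses the *mean estimator*, where $\Theta_k$ averages the $M+1$ new scores. Their implementation uses the *maximum estimator*, where $\Theta_k$ is the largest retained score.

Condition (1), averaged over the drafts, holds given the past whenever $\beta_k\ge\mu_k$. Write $\mathcal E_K=\{\beta_k\ge\mu_k\text{ for }1\le k\le K\}$. Their main result (Wang et al., 2025, Theorem 4.6) is

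$$\Pr(\mathcal E_K)\ge\big(1-2^{-(N+1)}\big)\prod_{k=1}^{K-1}\Big(1-\frac{c_N}{c_N+x_k^2}\Big), \tag{2}$$

where $x_k=\frac{(1-\gamma)\mu_{k+1}}{\gamma\sigma_c}$ and $c_N=\frac1{N+1}+\frac2{N+2}$.

We take $\beta_1$ to be $\theta$ times the maximum of $N+1$ large-model scores at step $0$. The first factor of (2) would fail if their mean were used, since $\theta=\gamma$ and $\mu_1=\gamma\mu_0$ would then give $\Pr(\mathcal E_1)=1/2$.

## 4 Reserve-Based Speculative Search

Section 4.1 motivates the method and Section 4.2 defines it. Sections 4.3 and 4.4 state the guarantees on quality and cost. All proofs are in Appendix A.

### 4.1 Overview of the Framework

**Motivation 1: The moving-average threshold fails with depth, even under a sharp analysis.**

**Theorem 4.1. (Sharp Probability Bound for the Threshold)** *In the Gaussian model of Section 3, let $e_k=\exp\big(-x_k^2/(2(1-\theta)^2)\big)$. Then*

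$$\Pr(\mathcal E_K)\ge\big(1-2^{-(N+1)}\big)\prod_{k=1}^{K-1}(1-\delta_k),\qquad
\delta_k=\begin{cases}\frac{e_k}{2}\big(\frac{1+e_k}{2}\big)^N&\text{(mean)},\\[2pt] \big(\frac{e_k}2\big)^{N+1}&\text{(maximum)}.\end{cases}$$

*In both cases $\delta_k<c_N/(c_N+x_k^2)$. For fixed $N,K,\gamma,\theta,\sigma_c$, the infimum of $\Pr(\mathcal E_K)$ over the model is $(1-2^{-(N+1)})2^{-(K-1)}$ for the mean estimator and $(1-2^{-(N+1)})^K$ for the maximum estimator.*

Both infima tend to zero with $K$, so no analysis of $\mathcal E_K$ can give a guarantee that is uniform in depth.

**Motivation 2: Thresholding wastes surplus.** A threshold discards a rejected draft even when its replacement is worse. It also never lets a strong draft compensate for a slightly weak one.

**Overview** Our generator keeps every sampled thought in a pool and returns the best $N$. It samples until it has a sufficient reserve, estimates $\mu$ from fresh samples, and stops once the pool reaches a target computed from that estimate.

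### 4.2 Reserve-Based Thought Generator

Let $\operatorname{top}_k$ denote the sum of the $k$ largest entries of a list. Define

$$S_t=\sum_{i\le t}X_i,\qquad T_t=\operatorname{top}_N(y,X_1,\dots,X_t),\qquad B_t=\operatorname{top}_t(y,X_1,\dots,X_t)-S_t .$$

We call $B_t$ the *reserve*. It is nondecreasing and $B_N=T_N-S_N$. Thus, whatever the remaining samples are, completing all $N$ calls beats the large model's own total $S_N$ by at least $B_t$.

The *checkpoints* are the powers of two $j=1,2,4,\dots$ with $j\le N/4$, and $J$ is the largest. Given a bound $\sigma_c$ on the standard deviation of $P$, put

$$r_j=\frac{N\sigma_c}{2\sqrt j},\qquad W_j=\sum_{i\le j}\Big(X_i-\frac{S_j}{j}\Big)_+ .$$

Let $\widehat T_j$ be $\operatorname{top}_N$ of the list consisting of $y$ and eight copies of each of $X_1,\dots,X_j$. Consider the tests

$$\text{(a)}\ \ B_j\ge r_j,\qquad\text{(b)}\ \ W_j\ge r_j,\qquad\text{(c)}\ \ \widehat T_j\ge NS_j/j .$$

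A checkpoint $j<J$ *passes* if all three hold, and $J$ passes if (a) holds. Test (a) alone ensures quality. Tests (b) and (c) control cost by preventing commitment to an estimate based on too few samples.

> **Algorithm 1. Reserve-Based Thought Generator**
>
> **Input:** draft scores $y$, width $N$, bound $\sigma_c$.
>
> 1. **Reserve Phase.** Call the large model until a checkpoint passes, and let $n$ be that checkpoint. If none passes, complete $\tau=N$ calls and go to line 4.
> 2. **Estimation Phase.** Draw $X_{n+1},\dots,X_{2n}$ and let $\hat\mu$ be their mean. Set $H=S_n+(N-n)\hat\mu+r_n$.
> 3. **Correction Phase.** Continue until $\tau=\min\{t\ge2n: T_t\ge H\text{ or }t=N\}$.
> 4. **Return** the best $N$ thoughts in the pool, so that $\overline V=T_\tau/N$.

### 4.3 Theoretical Guarantee of Undegraded Quality

**Assumption 4.2. (Bounded Variance)** At every node, $P$ has variance at most $\sigma_c^2$.

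This is one part of the assumptions behind (2). For scores in $[0,1]$, it always holds with $\sigma_c=1/2$.

**Theorem 4.3. (Quality Preservation with Probability One)** *Under Assumption 4.2, Algorithm 1 satisfies $\tau\le N$ and $\mathbb E\overline V\ge\mu$ for every $N\ge1$ and every $y\in\mathbb R^N$.*

*Consequently, let any search algorithm expand its nodes by Algorithm 1 with fresh samples. Let $\mathcal F_k$ contain the history before the $k$-th expansion, the chosen node and its drafts. Let $\mu_k$ be the large model's mean score at that node. Then*

$$\Pr\Big(\mathbb E\big[\overline V^{(k)}\,\big|\,\mathcal F_k\big]\ge\mu_k\ \text{ for all }k\ge1\Big)=1 .$$

The score laws may change arbitrarily with the prefix. The drafts may also be dependent, for example the best $N$ of a larger batch.

### 4.4 Theoretical Guarantee of Optimal Cost

Always making $N$ calls also satisfies (1), so Theorem 4.3 needs an accompanying cost bound. We compare with the best generator tailored to the instance.

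**Definition 4.4. (Oracle Cost)** The oracle cost $m^*=m^*(y,P)$ is the infimum of $\mathbb E\tau$ over all generators satisfying (1) for this particular pair $(y,P)$. These generators may depend on $P$ and may make more than $N$ calls.

For nonconstant $P$, let $s=\mathbb E(X_1-\mu)_+$ and $\kappa=\sigma_c/s$. We always have $\kappa\ge2$, and $\kappa=\sqrt{2\pi}$ for a Gaussian of variance $\sigma_c^2$. Algorithm 1 knows none of $\mu$, $\kappa$ and $m^*$.

**Theorem 4.5. (Near-Oracle Cost)** *There is an absolute constant $C$ such that, for every $y$ and every nonconstant $P$ satisfying Assumption 4.2, Algorithm 1 has*

$$\mathbb E\tau\le m^*+C\min\Big\{(\kappa N)^{2/3},\ \frac{\kappa N}{\sqrt{m^*}}\Big\}.$$

*Moreover, its realized shortfall satisfies $\mathbb E(\mu-\overline V)_+\le C\sigma_cN^{-1/3}$.*

For fixed $\kappa$, the excess is $O(\sqrt N)$ when $m^*$ is proportional to $N$. The shortfall bound shows that (1) is not obtained by balancing large losses against large gains.

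**Theorem 4.6. (Matching Lower Bound)** *Let $\kappa_0\ge4$, and let $m_0$ be an integer with $(\kappa_0N)^{2/3}\le m_0\le N/4$. There exist $y\in[0,1]^N$, a bound $\sigma_c$, and two laws $P_0,P_1$ on $[0,1]$ satisfying Assumption 4.2, each with $\kappa\le\kappa_0$ and $m_0\le m^*\le2m_0$, with the following property. Every generator satisfying (1) under both laws has, under at least one of them,*

$$\mathbb E\tau\ge m^*+\frac{\kappa_0N}{200\sqrt{m_0}} .$$

For $N\ge512\kappa_0^2$ we may take $m_0=\lceil(\kappa_0N)^{2/3}\rceil$. Hence the minimax excess over instances with $\kappa\le\kappa_0$ is $\Theta((\kappa_0N)^{2/3})$.

Finally, we compare with the ideal threshold $\beta=\mu$, the cheapest one allowed by the event in (2).

**Corollary 4.7. (Comparison with the Ideal Threshold)** *Let $M_\mu=\#\{i:y_i<\mu\}$, $U_+=\sum_i(y_i-\mu)_+$ and $U_-=\sum_i(\mu-y_i)_+$. Put $\rho=(1-U_+/U_-)_+$, with $\rho=0$ if $U_-=0$. Every threshold $\beta\ge\mu$ makes at least $M_\mu$ calls. Under the hypotheses of Theorem 4.5, Algorithm 1 has*

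$$\mathbb E\tau\le\rho M_\mu+C(\kappa N)^{2/3}.$$

Fix $P$, and let the drafts be independent samples from a fixed integrable law with mass on both sides of $\mu$. By the law of large numbers, the saving is then linear in $N$. For example, Gaussian drafts whose mean is a quarter of their standard deviation below $\mu$ exceed $\mu$ about 40% of the time. The ideal threshold makes about $0.60N$ calls on them, while Algorithm 1 makes at most $0.28N+o(N)$ in expectation.

## 5 Conclusion

We determined the worst-case reliability of the SpecSearch threshold. We also gave a generator that meets the undegraded quality condition at every depth with minimax-optimal excess cost. As in Wang et al. (2025), the condition concerns the expected average evaluator score of an expansion, and does not imply a guarantee on final-answer accuracy. We have not optimized the constant $C$ or run experiments, so we make no claim about latency at small widths.

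## A Theoretical Analysis

Throughout, the whole sequence $X_1,X_2,\dots$ is defined, including samples that the generator never requests. The symbol $\lesssim$ hides absolute constants only.

### A.1 Proof for Theorem 4.1

**Probability Bound** With probability at least $1-2^{-(N+1)}$, the initial maximum is at least $\mu_0$. In that case $\beta_1\ge\theta\mu_0\ge\mu_1$.

Now condition on any history before step $k$ in which $\mathcal E_k$ holds. Since $\beta_k\ge\mu_k$, the event $\beta_{k+1}<\mu_{k+1}$ implies

$$\Theta_k-\mu_k<-\frac{\mu_k-\mu_{k+1}}{1-\theta}\le-\frac{\sigma_cx_k}{1-\theta}. \tag{3}$$

We use the Gaussian tail bound $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

For the mean estimator, (3) has probability at most $\frac12e_k^{M+1}$ given $M$. The threshold is at least the draft mean, so each draft is rejected independently with probability at least $1/2$. Hence $\mathbb Ee_k^M\le((1+e_k)/2)^N$.

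For the maximum estimator, an accepted draft scores at least $\mu_k$. Thus (3) requires that all drafts are rejected and that all $N+1$ new scores are below $\mu_k-\sigma_cx_k/(1-\theta)$. This has probability at most $(e_k/2)^{N+1}$.

In both cases $\Pr(\mathcal E_{k+1})\ge(1-\delta_k)\Pr(\mathcal E_k)$, which gives the product.

**Comparison with (2)** Let $v=1/(1+M')$ with $M'\sim\operatorname{Bin}(N,1/2)$. Then $\mathbb Ev\le2/(N+1)\le c_N$. The mean estimator has the larger $\delta_k$, and it equals $\frac12\mathbb Ee_k^{1/v}$. By $e^{-u}\le1/(1+u)$ and concavity,

$$\delta_k\le\tfrac12\mathbb Ee^{-x_k^2/(2v)}\le\mathbb E\frac{v}{2v+x_k^2}\le\frac{c_N}{2c_N+x_k^2}<\frac{c_N}{c_N+x_k^2}.$$

**Exact Worst Case** Since $e_k\le1$, the stated infima are lower bounds. To approach them, let $\varepsilon\downarrow0$ with $\mu_k=\gamma^k\varepsilon^{K+1}$ and $\sigma_k=\sigma_c\varepsilon^{K-k}$ for $0\le k\le K$. Give the drafts mean $\mu_k/2$ and standard deviation $\varepsilon\mu_k$. Realize all scores from fixed standard normal variables.

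Let $\tilde\beta_k$ be the thresholds obtained by rejecting every draft. With probability tending to one, all drafts at each step $k$ lie below $\mu_k$. On this event, $\beta$ and $\tilde\beta$ agree up to and including the first step at which the threshold is below $\mu_k$.

Let $\xi_k$ be the relevant mean or maximum of the $N+1$ standard normal variables of the large model at step $k$. Then

$$\tilde\beta_1/\sigma_0\to\theta\xi_0,\qquad\tilde\beta_{k+1}/\sigma_k\to(1-\theta)\xi_k\ \ (k\ge1),\qquad\mu_{k+1}/\sigma_k\to0 .$$

Therefore $\Pr(\mathcal E_K)\to\prod_{k=0}^{K-1}\Pr(\xi_k>0)$. A mean contributes the factor $1/2$, and a maximum contributes $1-2^{-(N+1)}$. ∎

### A.2 Proof for Theorem 4.3

We have $\tau\le N$ by construction. Adding $X_{t+1}$ to the best $t$ entries of the pool at time $t$ gives $t+1$ entries of the next pool. Hence $B_{t+1}\ge B_t\ge B_0=0$, and

$$T_N=S_N+B_N\ge S_N+B_j\qquad(0\le j\le N). \tag{4}$$

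If no checkpoint passes, then $T_\tau=T_N\ge S_N$.

For a checkpoint $j$, define

$$\Delta_j=\sum_{i=j+1}^NX_i-\frac{N-j}{j}\sum_{i=j+1}^{2j}X_i .$$

This variable has mean zero and variance

$$\operatorname{Var}(X_1)\,\frac{(N-j)(N-2j)}{j}\le\frac{N^2\sigma_c^2}{j}.$$

Thus $\mathbb E(\Delta_j)_+=\frac12\mathbb E|\Delta_j|\le r_j$. It is also independent of the event $\{n=j\}$, which depends only on $X_1,\dots,X_j$.

On $\{n=j\}$ we have $H=S_N+r_j-\Delta_j$. Test (a) and (4) give $T_N\ge S_N+r_j$. Hence

$$T_\tau\ge\min\{H,T_N\}\ge S_N+r_j-(\Delta_j)_+ .$$

It follows that $\mathbb E[(T_\tau-S_N)\mathbf 1\{n=j\}]\ge0$. Summing over all cases gives $\mathbb ET_\tau\ge\mathbb ES_N=N\mu$.

For the second statement, apply this conditionally on each $\mathcal F_k$ and intersect countably many events of probability one. ∎

### A.3 Proof for Theorem 4.5

Define

$$g(w)=\mathbb E(X_1-w)_+,\qquad R_t=\sup_w\Big|\sum_{i\le t}(X_i-w)_+-tg(w)\Big|,\qquad R^*=\max_{t\le N}R_t .$$

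The function $g$ is nonincreasing and 1-Lipschitz, with $g(\mu)=s$.

**Lemma A.1.** *We have $|S_t-t\mu|\le R_t$, $\mathbb ER_t\le4\sigma_c\sqrt t$ and $\mathbb ER^*\le8\sigma_c\sqrt N$.*

*Proof.* The first claim follows by letting $w\to-\infty$.

Put $f_w(x)=(x-w)_+-(\mu-w)_+$, and let $\epsilon_i$ be independent uniform signs. Subtracting the constant $(\mu-w)_+$ does not change the centered sum in $R_t$. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) therefore gives

$$\|R_t\|_2\le2\Big\|\sup_w\Big|\sum_{i\le t}\epsilon_if_w(X_i)\Big|\Big\|_2 .$$

For $x\ne\mu$, the secant slope $f_w(x)/(x-\mu)$ lies in $[0,1]$, and it is nondecreasing in $x$ by convexity. Condition on the $X_i$ and relabel them in decreasing order. Abel summation gives

$$\sup_w\Big|\sum_{i\le t}\epsilon_if_w(X_i)\Big|\le\max_{k\le t}\Big|\sum_{i\le k}\epsilon_i(X_i-\mu)\Big|.$$

By Doob's inequality, the conditional second moment of the right side is at most $4\sum_{i\le t}(X_i-\mu)^2$. Thus $\|R_t\|_2\le4\sigma_c\sqrt t$.

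Finally, $R_t$ is a supremum of absolute values of martingales, so it is a submartingale. Doob's inequality gives $\|R^*\|_2\le2\|R_N\|_2$. ∎

For any list $v$ with at least $k\ge1$ entries,

$$\operatorname{top}_k(v)=\min_w\Big\{kw+\sum_i(v_i-w)_+\Big\}, \tag{5}$$

with the minimum attained at the $k$-th largest entry. For real $t\ge0$, define

$$a(w)=\sum_i(y_i-w)_+,\qquad L_w(t)=Nw+a(w)+tg(w),\qquad F(t)=\min_wL_w(t).$$

The minimum may be restricted to $w\ge\min_iy_i$, and $L_w(t)\to\infty$ as $w\to\infty$. So it is attained, and $F$ is Lipschitz. By (5),

$$|T_t-F(t)|\le R_t,\qquad|\widehat T_j-F(8j)|\le8R_j . \tag{6}$$

Since $g(w)\ge\mu-w$, we have $F(N)\ge N\mu$. Let

$$m=\min\{t\ge0:F(t)\ge N\mu\}\in[0,N].$$

**Lemma A.2.** *The following hold.*

1. *$m\le m^*\le N$.*
2. *$F(t)\ge N\mu+s(t-m)$ for $m\le t\le N$.*
3. *$F(t)\le N\mu-s(m-t)$ for $0\le t<m$.*
4. *$B_j\ge js(N-m)/(2N)-2R_j$ for $1\le j\le N$.*

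*Proof.* (1) Take a generator that satisfies the quality condition and has $\mathbb E\tau<\infty$. By (5) and Wald's identity, $N\mu\le\mathbb ET_\tau\le L_w(\mathbb E\tau)$ for every $w$. Hence $\mathbb E\tau\ge m$. Making $N$ calls shows that $m^*\le N$.

(2) If $w\le\mu$, then $g(w)\ge s$, so $L_w(t)=L_w(m)+(t-m)g(w)\ge N\mu+s(t-m)$. If $w>\mu$, then $g(w)\ge s-(w-\mu)$, so

$$L_w(t)\ge N\mu+ts+(N-t)(w-\mu)\ge N\mu+ts. \tag{7}$$

(3) Here $m>0$, so $F(m)=N\mu$ by continuity. By (7), a minimizer $w$ of $L_w(m)$ satisfies $w\le\mu$. Therefore $F(t)\le L_w(t)=N\mu-(m-t)g(w)\le N\mu-s(m-t)$.

(4) Put $h(w)=g(w)+w-\mu=\mathbb E(w-X_1)_+$. This function is nonnegative, nondecreasing and 1-Lipschitz, with $h(\mu)=s$. By (5) and Lemma A.1,

$$B_j\ge\inf_w\{a(w)+jh(w)\}-2R_j .$$

If $w\ge\mu-s/2$, then $jh(w)\ge js/2$. If $w<\mu-s/2$, then $L_w(m)\ge N\mu$ gives

$$a(w)+jh(w)\ge\frac jN\big(a(w)+mh(w)\big)\ge\frac jN(N-m)(\mu-w)\ge\frac{js(N-m)}{2N}.\qquad∎$$

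We now prove the theorem. Write

$$\Lambda=\kappa N,\qquad D(x)=\min\{\Lambda^{2/3},\Lambda/\sqrt x\},\qquad\overline D=D(m)+\Lambda/\sqrt N,$$

with $D(0)=\Lambda^{2/3}$. Then $\overline D\ge2$, $r_j=s\Lambda/(2\sqrt j)$ and $\mathbb ER^*\le8s\overline D$.

If $N<4$, then $\tau=N$ and $T_\tau\ge S_N$, and both claims are immediate. Assume $N\ge4$, so that $N/8<J\le N/4$. All sums over $j$ below run over checkpoints and are bounded as geometric series.

Let $\eta_j=r_j+(2N/j)R_j$. Lemma A.1 gives

$$\mathbb E\eta_j\le9s\Lambda/\sqrt j. \tag{8}$$

For $j<J$ we have $8j\le N$, so (6) gives

$$\big|(\widehat T_j-NS_j/j)-(F(8j)-N\mu)\big|\le\eta_j. \tag{9}$$

**Step 1: The reserve phase does not end too late.** Let $\ell=2n$ if a checkpoint passes, and $\ell=N$ otherwise. We show that

$$\mathbb E(\ell-m)_+\lesssim\overline D. \tag{10}$$

We may assume $m<N$. Suppose that $j=J$ or $j>m/4$. We claim that failure of checkpoint $j$ implies $\eta_j\ge js(N-m)/(2N)$.

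- If (a) fails, this follows from Lemma A.2(4).
- If (b) fails, it follows from $W_j\ge\sum_{i\le j}(X_i-\mu)_+-|S_j-j\mu|\ge js-2R_j$.
- If $j<J$ and (c) fails, then (9) and Lemma A.2(2) give $\eta_j\ge s(8j-m)\ge4js$.

For such $j$, Markov's inequality and (8) yield

$$\Pr(j\text{ fails})\le\frac{18N}{N-m}\,\Lambda j^{-3/2}.$$

If $\ell>m$, there are three possibilities. First, $n=1$ and $\ell=2$. Second, $n=2j$ for a failed checkpoint $j$, in which case $m<\ell=4j\le N/2$. Third, no checkpoint passes, so $J$ fails. Hence

$$\mathbb E(\ell-m)_+\le2+\sum_{j>m/4}4j\min\{1,36\Lambda j^{-3/2}\}+18N\Lambda J^{-3/2}.$$

Splitting the sum at $j=\Lambda^{2/3}$ bounds it by $O(\Lambda^{2/3})$. For $m>0$, using only the second entry of the minimum bounds it by $O(\Lambda/\sqrt m)$. The last term is $O(\Lambda/\sqrt N)$. This proves (10).

**Step 2: The reserve phase does not end too early.** Put $u_j=\Lambda j^{-1/2}\Pr(n=j)$. We show that

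$$\sum_ju_j\lesssim\overline D. \tag{11}$$

First, $u_J\lesssim\Lambda/\sqrt N$. Next,

$$W_j\le\sum_{i\le j}(X_i-\mu)_++(j\mu-S_j)_+\le\sum_{i\le j}|X_i-\mu|,$$

so $\mathbb EW_j\le2js$. For $j<J$, test (b) and Markov's inequality give $\Pr(n=j)\le4j^{3/2}/\Lambda$. Thus $u_j\le\min\{4j,\Lambda/\sqrt j\}$, and $\sum_{j<J}u_j\lesssim\Lambda^{2/3}$.

Now suppose $m>0$. The terms with $j>m/16$ sum to $O(\Lambda/\sqrt m)$. If $j\le m/16$ and $j<J$ passes, then test (c), (9) and Lemma A.2(3) give $\eta_j\ge s(m-8j)\ge sm/2$. By (8),

$$u_j\le\min\Big\{4j,\ \frac{18\Lambda^2}{mj}\Big\}.$$

Splitting at $j=\Lambda/\sqrt m$ shows that these terms also sum to $O(\Lambda/\sqrt m)$. This proves (11).

**Step 3: The correction phase ends near $m$.** Let $\Xi=|H-N\mu|$ if a checkpoint passes, and $\Xi=0$ otherwise. In the first case,

$$H-N\mu=(S_n-n\mu)+(N-n)(\hat\mu-\mu)+r_n .$$

Given $n=j$, the estimate $\hat\mu$ averages $j$ fresh samples, so its mean absolute error is at most $\sigma_c/\sqrt j$. By (11),

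$$\mathbb E\Xi\le\mathbb ER^*+\tfrac32s\sum_ju_j\lesssim s\overline D. \tag{12}$$

Suppose that $\tau>\ell$ and $\tau-1\ge m$. Then a checkpoint has passed and $T_{\tau-1}<H$. By (6) and Lemma A.2(2), $s(\tau-1-m)\le\Xi+R^*$. In all cases, therefore,

$$\tau\le m+1+(\ell-m)_++(\Xi+R^*)/s .$$

By (10) and (12), $\mathbb E\tau\le m+O(\overline D)$.

Also, either $T_\tau\ge H$ or $T_\tau=T_N\ge S_N$, so $(N\mu-T_\tau)_+\le\Xi+R^*$. Since $s\overline D\le s\Lambda^{2/3}+\sigma_c\sqrt N\le2\sigma_cN^{2/3}$, the shortfall bound follows.

**Step 4: Replacing $m$ by $m^*$.** If $\Lambda^{2/3}\ge N$, then $D(m^*)\ge N\ge\tau$ and we are done. Otherwise $\Lambda/\sqrt N\le D(m)$, so $\mathbb E\tau\le m+C_0D(m)$ for an absolute constant $C_0\ge1$. Recall that $m\le m^*$.

- If $m\ge m^*/2$, then $D(m)\le\sqrt2\,D(m^*)$.
- If $m^*<2C_0\Lambda^{2/3}$, then $D(m)\le\Lambda^{2/3}\le\sqrt{2C_0}\,D(m^*)$.
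- Otherwise, $\mathbb E\tau\le m^*/2+C_0\Lambda^{2/3}\le m^*$.

In each case $\mathbb E\tau\le m^*+CD(m^*)$. ∎

### A.4 Proof for Theorem 4.6

We construct scores in $[-1,1]$. Applying $x\mapsto(1+x)/2$ and halving $\sigma_c$ moves them to $[0,1]$ without changing $\kappa$, $m^*$ or condition (1).

**Construction** Put $z=\kappa_0N/(20\sqrt{m_0})$ and $d=\lfloor z\rfloor$. The hypotheses give $z\le m_0/20$ and $N\ge64\kappa_0^2$. Hence $z\ge\kappa_0\sqrt N/10\ge12$ and $d\ge11z/12$. Define

$$m_1=m_0+d,\qquad p_0=\frac4{\kappa_0^2},\qquad p_1=p_0+\frac{2p_0d}{N-m_1}.$$

Then $m_1\le2m_0\le N/2$, $p_0\le1/4$ and $p_1-p_0\le4p_0d/N\le p_0$.

Let $P_i$ be Bernoulli$(p_i)$, and let $\sigma_c^2=2p_0$. Under $P_i$, both the variance and $s$ equal $p_i(1-p_i)\in[3p_0/4,2p_0]$. So Assumption 4.2 holds and $\kappa\le2/\sqrt{p_0}=\kappa_0$.

Let $y$ have $m_0$ entries equal to $-3p_0$, $d$ entries equal to $-p_0$, and $N-m_1$ entries equal to $p_1$.

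**Cost of Stopping at the Wrong Time** The first $m_1$ calls displace the negative drafts, lowest first. Each later call $t$ increases the total by at most $X_t$. Hence $T_t\le S_t+\psi(t)$, with equality for $t\le m_1$. Here $\psi$ is continuous, $\psi(0)=\sum_iy_i$, and its slopes on $[0,m_0]$, $[m_0,m_1]$ and $[m_1,\infty)$ are $3p_0$, $p_0$ and $0$.

Put $\psi_i(t)=p_it+\psi(t)$. By the choice of $p_1$,

$$\psi_0(m_0)=m_0p_0-dp_0+(N-m_1)p_1=Np_0,\qquad\psi_1(m_1)=Np_1 .$$

So exactly $m_i$ calls satisfy (1) under $P_i$. The slopes also give

$$\psi_0(t)-Np_0\le4p_0(t-m_0)-2p_0(t-m_0)_+,$$

$$\psi_1(t)-Np_1\le p_1(t-m_1)-p_0(m_1-t)_+ .$$

If a generator satisfies (1) under $P_i$ with $\mathbb E_i\tau<\infty$, Wald's identity gives $\mathbb E_i\psi_i(\tau)\ge Np_i$. Using $p_1\le2p_0$, we obtain, for $i=0$ and $i=1$ respectively,

$$\mathbb E_0\tau-m_0\ge\tfrac12\mathbb E_0(\tau-m_0)_+,\qquad\mathbb E_1\tau-m_1\ge\tfrac12\mathbb E_1(m_1-\tau)_+ . \tag{13}$$

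In particular, $m^*(y,P_i)=m_i$.

**Indistinguishability** Now take a generator that satisfies (1) under both laws. We may assume that both expected costs are finite. The variable $\phi=\min\{d,(\tau-m_0)_+\}$ lies in $[0,d]$ and depends only on the first $m_1$ samples and the internal randomness. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}\big(P_1^{\otimes m_1}\,\|\,P_0^{\otimes m_1}\big)\le\frac{m_1(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{128}{3}\cdot\frac{m_0p_0d^2}{N^2}\le\frac{128}{300}<\frac12 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Thus $\mathbb E_1\phi-\mathbb E_0\phi\le d/2$.

Since $(\tau-m_0)_+\ge\phi$ and $(m_1-\tau)_+\ge d-\phi$, adding the inequalities in (13) gives

$$(\mathbb E_0\tau-m_0)+(\mathbb E_1\tau-m_1)\ge\tfrac12\big(d+\mathbb E_0\phi-\mathbb E_1\phi\big)\ge d/4 .$$

One of the two excesses is therefore at least $d/8\ge11z/96\ge\kappa_0N/(200\sqrt{m_0})$. ∎

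### A.5 Proof for Corollary 4.7

A threshold $\beta\ge\mu$ rejects every draft below $\mu$, so it makes at least $M_\mu$ calls.

Consider the oracle that replaces each draft below $\mu$ by a large-model sample, independently with probability $\rho$. Its expected total score is $N\mu+U_+-(1-\rho)U_-\ge N\mu$, and its expected number of calls is $\rho M_\mu$. Hence $m^*\le\rho M_\mu$, and Theorem 4.5 gives the claim. ∎
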